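\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Op}{O_{\mathrm{pr}}}
\newcommand{\op}{o_{\mathrm{pr}}}

\title{A sharp score-moment threshold for consistency of\\ mean-field and structured variational approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximation of a consistent posterior is consistent if its Kullback--Leibler divergence to the posterior stays bounded. We determine how much integrability of the score guarantees such a bound, in probability, in well-specified regular models with a $p$-dimensional parameter. For mean-field and decomposable variational classes with unrestricted factors and largest block or clique of size $r$, a locally bounded score moment of order $q\ge2$ suffices if and only if $q>p-r$. An integral test resolves the boundary. When the test is met, block mean-field approximations obey a Bernstein--von Mises theorem. When it fails, there is a real-analytic location model, arbitrarily close to the Gaussian one in total variation, whose posterior is asymptotically normal while its variational approximations escape to infinity almost surely. In particular, regularity with finite Fisher information guarantees consistency of the fully factorised approximation only in dimensions one and two.
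\end{abstract}

\section{Introduction}

Let $\mu_n$ be the posterior of a parameter $\theta\in\R^p$ after $n$ independent observations, let $\F$ be a variational class, and put
\[
m_n=\inf_{\nu\in\F}\KL(\nu\Vert\mu_n),
\]
where KL is the Kullback--Leibler divergence. \citet{NWGA} show that near-minimisers inherit the consistency of $\mu_n$ when $m_n$ is bounded, which is their Assumption (A1). They verify it by rescaling one fixed reference measure, assuming an integrable global envelope for the Hessian of the loss. The exact posterior needs much less: Le Cam's Bernstein--von Mises theorem asks only for differentiability in quadratic mean, nonsingular information, consistent tests and a prior density that is positive and continuous at the truth. How far can the conditions for (A1) be lowered towards those for the posterior?

Existing guarantees leave this question open. \citet{WB} assume a quadratic expansion of the log-likelihood that is uniform on compact sets of local parameters. \citet{HY} use envelopes for third derivatives, and \citet{SWGN} treat strongly log-concave targets. The rates of \citet{AR} and \citet{ZG} rest on prior-mass conditions, which make the KL divergence between sampling distributions small on average. Inconsistency is known in latent-variable models \citep{WT,WM}, where the number of approximated variables grows with $n$. Here the dimension is fixed and there are no latent variables.

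We answer the question on the scale of score moments, for well-specified models with positive, continuously differentiable likelihoods that meet Le Cam's conditions. Suppose that $\F$ consists of all densities that factorise over a given chordal graph whose largest clique has $r$ vertices, and let $d=p-r$. If $d\le1$, then $m_n$ is bounded in probability as soon as the Fisher information is finite and continuous. If $d\ge2$ and $\Phi$ is a doubling function with $\Phi(\sqrt t)$ convex, a local bound on the $\Phi$-moment of the score guarantees the same conclusion exactly when
\begin{equation}\label{eq:test}
\int_1^\infty\left\{\frac{t}{\Phi(t)}\right\}^{1/(d-1)}\dd t<\infty .
\end{equation}
When the integral diverges, consistency itself can fail, at every true parameter. Thus no other method of proof can weaken the moment condition. In one three-dimensional example the fully factorised approximation escapes to infinity, yet merging any two coordinates into a block makes it asymptotically normal.

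Condition \eqref{eq:test} is the criterion of \citet{Cal} for continuity of Orlicz--Sobolev functions of $d$ variables; see also \citet{Cia}. Controlling likelihood ratios uniformly through score moments of order above $p$ goes back to \citet{IH}. We save $r$ moments by letting the reference measure depend on the data in $r$ coordinates. To show that no more can be saved, we construct an $r$-dimensional set whose neighbourhoods cannot be avoided by a factorised density of bounded relative entropy. The construction uses towers of expander graphs, proposed by \citet{BL} and obtained with optimal spectral bounds by \citet{MSS}.

Section~\ref{sec:test} states the characterisation, Theorem~\ref{thm:main}, and gives three examples. Section~\ref{sec:upper} gives sufficiency and the Bernstein--von Mises statement in Theorem~\ref{thm:upper}. Section~\ref{sec:lower} gives the counterexample in Theorem~\ref{thm:lower}. The proofs for these two sections are in Appendix~\ref{sec:proofs}.\\

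\noindent\textbf{Notations.} Lebesgue measure in any dimension is $\lambda$, and $Q=[0,1]^p$. We write $S^\delta=\{x:\operatorname{dist}(x,S)<\delta\}$. The standard normal law on $\R^p$ is $\Pi$, with density $\phi$. The symbols $\Op$ and $\op$ refer to the law of the data, with outer probability used for quantities that may not be measurable. Constants $c,C>0$ may change from line to line.

\section{Consistency of variational approximations through an integral test}\label{sec:test}

We use the following inequality, which is Lemma~1 of \citet{NWGA} and originates with \citet{RS}. For probability measures $\mu,\nu$, a measurable set $A$ and $t>0$,
\begin{equation}\label{eq:DV}
\nu(A)\le t^{-1}\{\KL(\nu\Vert\mu)+\mu(A)e^t\}.
\end{equation}

\subsection{Setup}

\begin{definition}\label{def:class}
For $1\le i\le p$, fix parent sets $\pa(i)\subseteq\{1,\dots,i-1\}$ such that $j\in\pa(l)$ whenever $j<l$ both lie in some $\pa(i)$. The associated \emph{decomposable class} consists of all measures with Lebesgue density
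\[
\prod_{i=1}^p q_i(\theta_i\mid\theta_{\pa(i)}),
\]
where the $q_i$ are arbitrary Borel conditional densities. Its \emph{order} is $r=1+\max_i|\pa(i)|$.

A \emph{compact location-scale class} consists of the laws of $a+AZ$, where $a\in\R^p$, $A$ is invertible, and $Z$ has a fixed continuous density with compact support. Its order is $r=0$.
\end{definition}

The fully factorised class has order one, and Markov chains and trees have order two. The block mean-field class, consisting of all product densities over a partition of the coordinates, is decomposable with order equal to the largest block size. Throughout, $\F$ is a class from Definition~\ref{def:class} and $d=p-r$. Each such class is invariant under $\theta\mapsto a+t\theta$ for $a\in\R^p$ and real $t\ne0$.

\begin{definition}
A \emph{gauge} is a function $\Phi:[0,\infty)\to[0,\infty)$, vanishing exactly at zero, such that $t\mapsto\Phi(\sqrt t)$ is convex and $\Phi(2t)\le D\Phi(t)$ for some constant $D$ and all $t$.
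\end{definition}

A gauge is convex and increasing, and $\Phi(t)/t^2$ is nondecreasing. With $b=\log_2D\ge2$,
\begin{equation}\label{eq:doubling}
\Phi(s+t)\le D\{\Phi(s)+\Phi(t)\},\qquad \Phi(at)\le Da^b\Phi(t)\quad(a\ge1).
\end{equation}

Let $P_\theta$, $\theta\in\R^p$, have densities $f_\theta$ with respect to a $\sigma$-finite measure, and let $X_1,X_2,\dots$ be i.i.d.\ with law $P_{\theta_0}$. Write $s_\theta=\nabla_\theta\log f_\theta$ for the score. We consider the following conditions.
\begin{enumerate}
\item[(R1)] For every $x$, the map $\theta\mapsto f_\theta(x)$ is positive and continuously differentiable. The information $\E_\theta[s_\theta s_\theta^\top]$ is finite and continuous near $\theta_0$, and its value $V$ at $\theta_0$ is nonsingular.
\item[(R2)] For each $\epsilon>0$ there are tests $\chi_n$ with $\E_{\theta_0}\chi_n\to0$ and $\sup_{\|\theta-\theta_0\|\ge\epsilon}\E_\theta(1-\chi_n)\to0$.
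\item[(R3)] The prior has a Lebesgue density $\pi$ that is positive and continuous at $\theta_0$.
\item[(R4)] The function $\theta\mapsto\E_\theta\Phi(\|s_\theta\|)$ is bounded near $\theta_0$.
\end{enumerate}

Put $\Delta_n=V^{-1}n^{-1/2}\sum_{i\le n}s_{\theta_0}(X_i)$ and $\hat\theta_n=\theta_0+n^{-1/2}\Delta_n$. Let $\tilde\mu_n$, with density $\tilde p_n$, be the posterior law of $\sqrt n(\theta-\hat\theta_n)$. Let $\Gamma=\mathrm N(0,V^{-1})$, with density $\gamma$.

Under (R1)--(R3), Lemma~7.6 and Theorems~7.2 and~10.1 of \citet{vdV} give three facts. First, $\E_\theta s_\theta=0$ near $\theta_0$. Second, the likelihood ratio $L_n(h)=\prod_{i\le n}(f_{\theta_0+h/\sqrt n}/f_{\theta_0})(X_i)$ satisfies, for each fixed $h$,
\begin{equation}\label{eq:LAN}
e_n(h):=\log L_n(h)-h^\top V\Delta_n+\tfrac12h^\top Vh=\op(1).
\end{equation}
Third,
\begin{equation}\label{eq:BvM}
\|\tilde\mu_n-\Gamma\|_{\TV}=\op(1).
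\end{equation}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
Let $\F$ be a decomposable or compact location-scale class of order $r$ on $\R^p$, let $d=p-r$, and let $\Phi$ be a gauge. The following are equivalent.
\begin{enumerate}
\item[(i)] Either $d\le1$, or $d\ge2$ and \eqref{eq:test} holds.
\item[(ii)] For every model, prior and $\theta_0$ satisfying (R1)--(R4), $m_n=\Op(1)$.
\item[(iii)] For every model, prior and $\theta_0$ satisfying (R1)--(R4), each sequence $\nu_n\in\F$ with $\KL(\nu_n\Vert\mu_n)\le m_n+\Op(1)$ converges weakly to $\delta_{\theta_0}$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (ii). Given (ii), apply \eqref{eq:DV} to $A=\{\|\theta-\theta_0\|>\epsilon\}$, for which $\mu_n(A)=\op(1)$ by \eqref{eq:BvM}. Letting $n\to\infty$ and then $t\to\infty$ gives (iii). If (i) fails, Theorem~\ref{thm:lower} with $\eta=1$ contradicts (iii).
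\end{proof}

\begin{example}
For $\Phi(t)=t^q$ with $q\ge2$, condition (i) reads $q>p-r$. The threshold is $p-1$ for the fully factorised class, $p-2$ for trees, and $p$ for affine images of one continuous, compactly supported reference density. Since (R1) implies (R4) for $q=2$, conditions (R1)--(R3) alone guarantee consistency of the fully factorised approximation exactly when $p\le2$.
\end{example}

\begin{example}
For $d\ge2$ and $\Phi(t)=t^d\log^a(e+t^2)$ with $a\ge0$, condition (i) reads $a>d-1$.
\end{example}

\begin{example}\label{ex:three}
Take $p=3$, $\Phi(t)=t^2$, and the model that Theorem~\ref{thm:lower} provides for the fully factorised class. By \eqref{eq:close}, its information matrix can be made arbitrarily close to the identity, so the Gaussian limit of the posterior is almost a product. The fully factorised approximation nevertheless escapes to infinity. In the same model, a block mean-field class with block sizes two and one has $d=1$, and its approximations are asymptotically normal by Theorem~\ref{thm:upper}.
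\end{example}

\begin{remark}
Gaussian classes are outside Theorem~\ref{thm:main}, and for them no gauge gives (ii). The location model with density proportional to $\exp(-e^{\|x\|^4})$ and prior $\Pi$ satisfies (R1)--(R4) for every gauge, but every Gaussian law has infinite divergence to its posterior. Some further condition, such as the Hessian envelope of \citet{NWGA}, is therefore needed there. Their results also cover general losses and hold almost surely, whereas our positive results concern well-specified likelihoods and hold in probability.
\end{remark}

\section{A data-dependent reference measure for verifying Assumption (A1)}\label{sec:upper}

The convergence in \eqref{eq:BvM} allows $\tilde p_n$ to be extremely small on a set of small volume, and such a set can dominate a logarithmic moment. We show that its projection onto any $r$ coordinates is also small. It can then be avoided by altering the reference measure in those coordinates alone.

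Split the coordinates in any fixed way as $(y,w)\in\R^r\times\R^d$. We regard $\R^0$ as one point of measure one.

\begin{proposition}\label{prop:slices}
Assume (R1)--(R3). If $d\ge2$, assume also (R4) for a gauge satisfying \eqref{eq:test}. For all $R,\epsilon>0$ there are random Borel sets $G_n\subseteq[-R,R]^r$ such that $\lambda([-R,R]^r\setminus G_n)=\op(1)$ and
\[
|\log(\tilde p_n/\gamma)|\le\epsilon\qquad\text{on }G_n\times[-R,R]^d .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Under the assumptions of Proposition~\ref{prop:slices}, $m_n=\Op(1)$. If $\KL(\nu_n\Vert\mu_n)\le m_n+\Op(1)$, then $\nu_n\{\sqrt n\|\theta-\theta_0\|>R_n\}=\op(1)$ for every $R_n\to\infty$.

Suppose further that $\F$ is a block mean-field class, and let $V_*$ be the corresponding block-diagonal part of $V$. Then
\[
m_n=m_*+\op(1),\qquad m_*=\tfrac12\log(\det V_*/\det V),
\]
and every sequence $\nu_n\in\F$ with $\KL(\nu_n\Vert\mu_n)\le m_n+\op(1)$ satisfies
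\[
\bigl\|\nu_n-\mathrm N\{\hat\theta_n,(nV_*)^{-1}\}\bigr\|_{\TV}=\op(1).
\]
\end{theorem}

The form of this limit is known from \citet{WB} and \citet{HY}. The contribution lies in the assumptions, which involve no envelope, no uniform expansion and no finiteness of $\KL(P_{\theta_0}\Vert P_\theta)$.

\section{Inconsistency in location models}\label{sec:lower}

\subsection{Thin sets that a variational class cannot avoid}

For $K\ge1$, let
\[
\F(K)=\{\nu\in\F:\KL(\nu\Vert\Pi)\le K,\ \nu(Q)\ge1/K\}.
\]

\begin{proposition}\label{prop:thin}
For every $K\ge1$ there are a nonempty compact set $S\subseteq Q$ and a constant $C_S$ such that, for all $0<\delta\le1$,
\begin{equation}\label{eq:thin}
\lambda(S^\delta)\le C_S\delta^d\qquad\text{and}\qquad\inf_{\nu\in\F(K)}\nu(S^\delta)>0 .
\end{equation}
\end{proposition}

The difficulty is that one set must work at every scale, against densities that may oscillate arbitrarily. For the fully factorised class, a fine periodic array of diagonal lines does not work: a product of periodic sets avoids it at a cost in entropy that does not depend on the period. Expansion rules out such patterns at all scales.

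The next statement is a version of the classical fact that thin sets have zero capacity. We include a proof for general gauges.

\begin{proposition}\label{prop:capacity}
Let $d\ge2$, let $\Phi$ be a gauge for which \eqref{eq:test} fails, and let a nonempty compact $S\subseteq Q$ satisfy the volume bound in \eqref{eq:thin}. For each $\zeta>0$ there is a smooth $u:\R^p\to[0,1]$, compactly supported in $(-1,2)^p$ and equal to one near $S$, such that
\[
\lambda\{u>0\}+\int\Phi(\|\nabla u\|)\dd\lambda\le\zeta .
\]
\end{proposition}

\subsection{Escape to infinity}

We lower the Gaussian density near translates of these sets, placed in the half-space $x_1>0$ and made deeper as $x_1$ grows. This barely changes the score moments. It forces the approximation, however, to follow the observation with the largest first coordinate. Tempering does not prevent this, so we state the result for
\[
\mu_{n,\eta}(\mathrm d\theta)\propto\prod_{i=1}^nf(X_i-\theta)^\eta\,\Pi(\mathrm d\theta),\qquad \mu_{n,1}=\mu_n .
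\]

\begin{theorem}\label{thm:lower}
Let $\F$ be a class from Definition~\ref{def:class} with $d\ge2$, let $\Phi$ be a gauge for which \eqref{eq:test} fails, and let $\epsilon>0$. There is a positive real-analytic density $f$ on $\R^p$ with
\begin{equation}\label{eq:close}
f\le(1+\epsilon)\phi,\qquad\int\Phi(\|\nabla\log(f/\phi)\|)f\dd\lambda\le\epsilon,
\end{equation}
such that the model $f_\theta=f(\cdot-\theta)$ with prior $\Pi$ satisfies (R1)--(R4) at every $\theta_0$. Moreover, for every $\theta_0$, almost surely, the following hold for all large $n$ and all $\eta\in[1/n,n]$:
\begin{enumerate}
\item[(a)] $\inf_{\nu\in\F}\KL(\nu\Vert\mu_{n,\eta})\le n^3$;
\item[(b)] every $\nu\in\F$ with $\KL(\nu\Vert\mu_{n,\eta})\le e^n$ satisfies $\nu\{\theta_1\le\frac12\sqrt{\log n}\}\le1/n$.
\end{enumerate}
\end{theorem}

Thus the variational problem has a finite value, and every sequence within $e^n/2$ of that value leaves all compact sets. The exact posterior still satisfies \eqref{eq:BvM}.

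\begin{remark}
In this model $\int\KL(P_{\theta_0}\Vert P_\theta)\,\nu(\mathrm d\theta)=\infty$ for every $\nu\in\F$ with $\KL(\nu\Vert\Pi)<\infty$. Otherwise the strong law applied to \eqref{eq:J} below would give $\KL(\nu\Vert\mu_n)=O(n)$, contradicting (b). This explains why guarantees based on such averages do not apply. In Example~\ref{ex:three}, it follows that $\theta\mapsto\KL(P_{\theta_0}\Vert P_\theta)$ is integrable over no cube. Nor is \eqref{eq:LAN} uniform on compact sets there, since that would bound $m_n$ for the fully factorised class. Theorem~\ref{thm:upper} covers the two-block approximation despite both failures.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
If $d\le1$, take $\Phi(t)=t^2$, so that (R4) follows from (R1). We may assume $\epsilon<1$.

\emph{Step 1: the normalised score.} Fix $\theta$ near $\theta_0$ and work under $P_\theta$. Put $\xi_i=s_\theta(X_i)$, $v^2=n^{-1}\sum_i\|\xi_i\|^2$ and $W=n^{-1/2}\sum_i\sigma_i\xi_i$, where the $\sigma_i$ are independent random signs. By \eqref{eq:doubling}, $\Phi(2\|W\|)\le C\Phi(v)\{1+(\|W\|/v)^b\}$ when $v>0$. Khintchine's inequality bounds the conditional mean of $(\|W\|/v)^b$ given the data by a constant. Since the $\xi_i$ are centred, symmetrisation and then convexity of $\Phi(\sqrt{\cdot})$ give
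\begin{equation}\label{eq:score}
\E_\theta\Phi\Bigl(\Bigl\|n^{-1/2}\sum_i\xi_i\Bigr\|\Bigr)\le\E_\theta\Phi(2\|W\|)\le C\E_\theta\Phi(v)\le C\E_\theta\Phi(\|s_\theta\|).
\end{equation}

\emph{Step 2: Calder\'on's embedding.} For a cube $B\subset\R^d$ and $\tau>0$, there is $C_\tau$ such that every Lipschitz function $T$ on $B$ satisfies
\begin{equation}\label{eq:embed}
\sup_B|T|\le C_\tau\int_B|T|+\tau\Bigl\{1+\int_B\Phi(\|\nabla T\|)\Bigr\}.
\end{equation}
This is trivial for $d=0$. Otherwise divide $B$ into cubes of side $\ell$. For $w$ in one such cube $B'$, the potential estimate of \citet[Lemma~7.16]{GT} gives
\[
|T(w)|\le\ell^{-d}\int_{B'}|T|+C\int_{B'}\|\nabla T(x)\|\,\|w-x\|^{1-d}\dd x,
\]
with $C$ depending only on $d$. For $d=1$ the last integral is at most $(\ell\int_B|T'|^2)^{1/2}$, and a small $\ell$ gives \eqref{eq:embed}.

For $d\ge2$, put
\begin{equation}\label{eq:aj}
a_j=\{2^{jd}/\Phi(2^j)\}^{1/(d-1)},\qquad j\ge0.
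\end{equation}
As $t/\Phi(t)$ is decreasing, \eqref{eq:test} is equivalent to $\sum_ja_j<\infty$. Let $E_j=\{x\in B':2^j<\|\nabla T(x)\|\le2^{j+1}\}$. For any measurable $E$ we have $\int_E\|w-x\|^{1-d}\dd x\le C\lambda(E)^{1/d}$. For each $J$, the potential integral is therefore at most
\[
C2^J\ell+C\sum_{j\ge J}2^j\lambda(E_j)^{1/d}
\le C2^J\ell+C\Bigl\{\int_B\Phi(\|\nabla T\|)\Bigr\}^{1/d}\Bigl(\sum_{j\ge J}a_j\Bigr)^{1-1/d},
\]
by H\"older's inequality. Choosing $J$ large and then $\ell$ small proves \eqref{eq:embed}.

\emph{Step 3: uniformity on most slices.} Let $H=[-R,R]^p$, and let $T_n$ be $e_n$ truncated to $[-1,1]$. It is Lipschitz on $H$. By \eqref{eq:LAN} and dominated convergence, $\E_{\theta_0}\int_H|T_n|\to0$.

Fix $M$ and suppose $\|\Delta_n\|\le M$. On $H\cap\{|e_n|<1\}$ we have $L_n\ge c$ and $\|\nabla e_n\|\le\|\nabla\log L_n\|+C$. On the rest of $H$, $\nabla T_n=0$ almost everywhere. Hence
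\[
\int_H\Phi(\|\nabla T_n\|)\le C+C\int_HL_n\Phi(\|\nabla\log L_n\|).
\]
By a change of measure, the $P_{\theta_0}$-mean of the last integrand at $h$ is the left side of \eqref{eq:score} at $\theta=\theta_0+h/\sqrt n$. This is bounded uniformly in $h\in H$ for large $n$. Since $\Delta_n=\Op(1)$, we obtain $\int_H\Phi(\|\nabla T_n\|)=\Op(1)$.

Apply \eqref{eq:embed} to $T_n(y,\cdot)$ and integrate over $y$. Letting $n\to\infty$ and then $\tau\to0$ yields
\[
\int_{[-R,R]^r}\sup_{w\in[-R,R]^d}|T_n(y,w)|\dd y=\op(1).
\]
So $\sup_w|e_n(y,w)|\le\epsilon/2$ outside a set of $y$ of measure $\op(1)$.

\emph{Step 4: normalisation.} By Bayes' formula, for some random $c_n$ not depending on $h$,
\[
\log(\tilde p_n/\gamma)(h-\Delta_n)=e_n(h)+\log\frac{\pi(\theta_0+h/\sqrt n)}{\pi(\theta_0)}+c_n .
\]
The prior term tends to zero uniformly on $H$. Both $e_n$ and, by \eqref{eq:BvM}, the left side tend to zero in Lebesgue measure on $H$, in probability. Thus $c_n=\op(1)$. This proves the assertion for the shifted cube $H-\Delta_n$. On $\{\|\Delta_n\|\le M\}$, the cube $[-R-M,R+M]^p-\Delta_n$ contains $H$. Since $R$ and $M$ are arbitrary, the assertion for $H$ follows.
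\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a decomposable class, let $y$ collect the coordinates in a set $\{i\}\cup\pa(i)$ of size $r$, and let $\tilde\nu$ be uniform on $Q$. Within that set, each index is a parent of every later one. By the chain rule, conditioning $\tilde\nu$ on an event involving only $y$ therefore gives a member of $\F$. For a compact location-scale class, let $\tilde\nu$ be the law of $Z$. In that case $r=0$ and the conditioning is trivial.

In both cases $\tilde\nu$ has a bounded density $\tilde q$ supported in some $[-R,R]^p$. Take $G_n$ from Proposition~\ref{prop:slices}, so that $\kappa_n=\tilde\nu(y\in G_n)=1-\op(1)$. The class and the divergence are invariant under $\theta\mapsto\sqrt n(\theta-\hat\theta_n)$. Using $\tilde\nu(\cdot\mid y\in G_n)$ as a competitor when $\kappa_n>0$, we get
\[
m_n\le\kappa_n^{-1}\int_{\{y\in G_n\}}\tilde q\log(\tilde q/\gamma)\dd\lambda-\log\kappa_n+\epsilon .
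\]
The integrand is bounded with compact support, and $\epsilon$ is arbitrary. Hence
\begin{equation}\label{eq:competitor}
m_n\le\KL(\tilde\nu\Vert\Gamma)+\op(1).
\end{equation}
The contraction statement follows from \eqref{eq:DV} and \eqref{eq:BvM}.

Now let $\F$ be a block mean-field class, and let $\Gamma_*=\mathrm N(0,V_*^{-1})$, with density $\gamma_*$. Let $\nu$ be a product over the blocks with $\KL(\nu\Vert\Gamma)<\infty$. It has finite second moments, with mean $a$ and block-diagonal covariance $\Sigma$, say. Since $\operatorname{tr}(V\Sigma)=\operatorname{tr}(V_*\Sigma)$,
\begin{equation}\label{eq:pyth}
\KL(\nu\Vert\Gamma)=m_*+\tfrac12a^\top Va+\KL\{\nu\Vert\mathrm N(a,V_*^{-1})\}.
\end{equation}
So $\Gamma_*$ is the unique minimiser, with value $m_*$. The argument for \eqref{eq:competitor} also applies when $\tilde\nu$ is $\Gamma_*$ conditioned on $[-R,R]^p$, because $y$ is then a whole block. Letting $R\to\infty$ gives $m_n\le m_*+\op(1)$.

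It now suffices to prove a deterministic claim: if $\|\rho_n-\Gamma\|_{\TV}\to0$, $\omega_n\in\F$ and $\limsup_n\KL(\omega_n\Vert\rho_n)\le m_*$, then
\[
\KL(\omega_n\Vert\rho_n)\to m_*\qquad\text{and}\qquad\|\omega_n-\Gamma_*\|_{\TV}\to0.
\]
Indeed, the claim gives for each $\epsilon>0$ a $\delta>0$ such that $\|\rho-\Gamma\|_{\TV}\le\delta$, $\omega\in\F$ and $\KL(\omega\Vert\rho)\le m_*+\delta$ imply $\KL(\omega\Vert\rho)\ge m_*-\epsilon$ and $\|\omega-\Gamma_*\|_{\TV}\le\epsilon$. We apply this with $\rho=\tilde\mu_n$.

To prove the claim, note that $(\omega_n)$ is tight by \eqref{eq:DV}. Every weak limit point is a product over the blocks. Joint lower semicontinuity of KL and \eqref{eq:pyth} then show that $\omega_n\to\Gamma_*$ weakly and that $\KL(\omega_n\Vert\rho_n)\to m_*$.

Let $\psi_M$ be $\log(\gamma_*/\gamma)$ truncated to $[-M,M]$. Let $\rho_n^M$ and $\Gamma^M$ be the probability measures proportional to $e^{\psi_M}\rho_n$ and $e^{\psi_M}\Gamma$. As $\psi_M$ is bounded and continuous, $\|\rho_n^M-\Gamma^M\|_{\TV}\to0$ and
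\[
\KL(\omega_n\Vert\rho_n^M)=\KL(\omega_n\Vert\rho_n)-\int\psi_M\dd\omega_n+\log\int e^{\psi_M}\dd\rho_n\longrightarrow\KL(\Gamma_*\Vert\Gamma^M).
\]
Two applications of Pinsker's inequality give $\limsup_n\|\omega_n-\Gamma_*\|_{\TV}\le C\,\KL(\Gamma_*\Vert\Gamma^M)^{1/2}$. The right side tends to zero as $M\to\infty$, by dominated convergence with $|\psi_M|\le|\log(\gamma_*/\gamma)|$ and $e^{\psi_M}\le1+\gamma_*/\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
First let $\F$ be a compact location-scale class, so that $d=p$. For the law $\nu$ of $a+AZ$,
\[
\KL(\nu\Vert\Pi)=\text{constant}-\log|\det A|+\tfrac12\E\|a+AZ\|^2 .
\]
Since $Z$ has nonsingular covariance, a bound on this expression confines $(a,A)$ to a compact set of invertible affine maps. The densities in $\F(K)$ are therefore uniformly equicontinuous, and each is at least $1/K$ somewhere in $Q$. For a small $\rho>0$ and a finite $\rho$-net $S$ of $Q$, each density is then at least $1/(2K)$ on a ball of radius $\rho$ centred in $S$. This gives \eqref{eq:thin}.

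Now let $\F$ be decomposable. Put $\alpha=e^{-2K(K+1)}$ and fix a power of two $M=2^{j_0}\ge(4p/\alpha)^2$.

\emph{Step 1: a tower of graphs.} A 2-lift of a graph replaces each vertex by two copies, and each edge by a perfect matching between the corresponding pairs. An $M$-regular bipartite graph is Ramanujan if its biadjacency matrix has second singular value at most $2\sqrt{M-1}$. Every such graph has a 2-lift that is again Ramanujan \citep[Thm.~5.3 and the proof of Thm.~5.5]{MSS}.

Starting from the complete bipartite graph, we obtain $M$-regular Ramanujan graphs $\mathcal G_j$, $j\ge j_0$, with $2^j$ vertices on each side, such that $\mathcal G_{j+1}$ is a 2-lift of $\mathcal G_j$. Label each side of $\mathcal G_j$ by the closed dyadic subintervals of $[0,1]$ of length $2^{-j}$, giving the two copies of a vertex the two halves of its label.

For non-dyadic $y\in[0,1]$, let $D_j(y)$ be the union of the $M$ right intervals adjacent to the left interval containing $y$. Let $\mathcal T_jg(y)$ be the average of $g$ over $D_j(y)$. The singular value bound gives, in $L^2[0,1]$,
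\begin{equation}\label{eq:mix}
\Bigl\|\mathcal T_jg-\int_0^1g\Bigr\|_2\le2M^{-1/2}\|g\|_2 .
\end{equation}

\emph{Step 2: the set.} Since $|\pa(i)|\le r-1$, we can successively choose colours $c(i)\in\{1,\dots,r\}$ so that no index has the colour of one of its parents. Call a dyadic cube $J_1\times\dots\times J_p$ of side $2^{-j}$ admissible if there are left vertices $I_1,\dots,I_r$ of $\mathcal G_j$ such that, for every $i$, the right vertex $J_i$ is adjacent to $I_{c(i)}$. There are at most $2^{rj}M^p$ admissible cubes. Let $N_j$ be their union.

Edges of $\mathcal G_{j+1}$ project to edges of $\mathcal G_j$, so $N_{j+1}\subseteq N_j$. Each edge of $\mathcal G_j$ lifts from either copy of its left endpoint, so every admissible cube contains an admissible cube of the next level. Hence the compact set $S=\bigcap_jN_j$ meets every admissible cube, and
\begin{equation}\label{eq:NinS}
N_j\subseteq S^\delta\qquad\text{whenever }\sqrt p\,2^{-j}<\delta .
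\end{equation}
If $2^{-j-1}<\delta\le2^{-j}$ with $j\ge j_0$, then
\[
\lambda(S^\delta)\le2^{rj}M^p(3\cdot2^{-j})^p\le(3M)^p(2\delta)^d.
\]
Enlarging the constant extends this bound to all $\delta\le1$.

\emph{Step 3: a counting estimate.} Let $Y_1,\dots,Y_r$ be independent and uniform on $[0,1]$. Given these, draw $U_1,\dots,U_p$ independently, with $U_i$ uniform on $D_j(Y_{c(i)})$. The law of $U$ is a mixture of uniform laws on admissible cubes. It is therefore carried by $N_j$ and has density at most $2^{jp}$. We claim that, for Borel functions $g_i$ with values in $[0,1]$,
\begin{equation}\label{eq:count}
\Bigl|\E\prod_{i=1}^pg_i(U_i,U_{\pa(i)})-\int_Q\prod_{i=1}^pg_i(\theta_i,\theta_{\pa(i)})\dd\theta\Bigr|\le2pM^{-1/2}.
\end{equation}

We eliminate the variables in decreasing order. Suppose that the factors $g_1,\dots,g_l$ remain. Given $Y$ and $U_1,\dots,U_{l-1}$, the last factor has conditional mean $\mathcal T_j\{g_l(\cdot,U_{\pa(l)})\}(Y_{c(l)})$. By the choice of colours, $Y_{c(l)}$ is independent of $U_{\pa(l)}$. So by \eqref{eq:mix}, replacing $g_l$ with
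\[
\bar g_l(\theta_{\pa(l)})=\int_0^1g_l(t,\theta_{\pa(l)})\dd t
\]
changes the expectation by at most $2M^{-1/2}$. It does not change the Lebesgue integral.

If $\pa(l)$ is empty, $\bar g_l$ is a constant in $[0,1]$ and factors out. Otherwise let $k=\max\pa(l)$. Definition~\ref{def:class} gives $\pa(l)\subseteq\{k\}\cup\pa(k)$, so $\bar g_l$ can be absorbed into $g_k$. After $p$ such steps we obtain \eqref{eq:count}.

\emph{Step 4: the lower bound on mass.} Let $\nu\in\F(K)$ have factors $q_i$. Put $\beta=1/(2pK)$ and
\[
A=\{\theta\in Q:q_i(\theta_i\mid\theta_{\pa(i)})\ge\beta\text{ for all }i\}.
\]
Conditioning on $\theta_1,\dots,\theta_{i-1}$ shows that $\nu\{\theta_i\in[0,1],\,q_i<\beta\}\le\beta$. Thus $\nu(A)\ge1/(2K)$. Inequality \eqref{eq:DV} with $t=2K(K+1)$ now gives $\lambda(A)\ge\Pi(A)\ge\alpha$.

Apply \eqref{eq:count} with $g_i$ the indicator of $\{q_i\ge\beta\}$. By the choice of $M$, $\operatorname{pr}(U\in A)\ge\alpha/2$, and so $\lambda(A\cap N_j)\ge2^{-jp}\alpha/2$. Therefore
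\[
\nu(N_j)\ge\beta^p2^{-jp}\alpha/2 .
\]
This bound does not depend on $\nu$, and \eqref{eq:NinS} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capacity}]
With $a_j$ as in \eqref{eq:aj}, we have $A_J=\sum_{j=0}^Ja_j\to\infty$. For $0\le j\le J$, put $\rho_j=2^{1-j}a_j/A_J$. These radii decrease in $j$, because $2^{-j}a_j=\{2^j/\Phi(2^j)\}^{1/(d-1)}$. Also $\rho_0\to0$ as $J\to\infty$. Take $J$ large enough that $\rho_0<1/2$, and define
\[
g(x)=\sum_{j=0}^J2^j\max\{\rho_j-\operatorname{dist}(x,S),0\}.
\]
This function is Lipschitz, equals $2$ on $S$, and vanishes outside $S^{\rho_0}$. At almost every $x\in S^{\rho_0}$ we have $\|\nabla g(x)\|\le2^{j+1}$, where $j$ is the largest index with $x\in S^{\rho_j}$. Since $\Phi(2^j)(2^{-j}a_j)^d=a_j$,
\[
\int\Phi(\|\nabla g\|)\dd\lambda\le DC_S\sum_{j=0}^J\Phi(2^j)\rho_j^d=DC_S2^dA_J^{1-d}.
\]
Let $u$ be a mollification of $\min(g,1)$, with radius so small that $u=1$ near $S$ and $\{u>0\}\subseteq S^{2\rho_0}$. By Jensen's inequality, $u$ obeys the same integral bound as $g$. Both this bound and $\lambda\{u>0\}\le C_S(2\rho_0)^d$ tend to zero as $J\to\infty$.
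\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the density.} Fix $0<\zeta\le3^{-p}/2$, and put $K_k=\exp\{\exp(k^3)\}$ for $k\ge1$. Propositions~\ref{prop:thin} and~\ref{prop:capacity} provide smooth functions $u_k:\R^p\to[0,1]$, compactly supported in $(-1,2)^p$, and constants $\kappa_k\in(0,1]$ such that
\begin{equation}\label{eq:uk}
\lambda\{u_k>0\}+\int\Phi(\|\nabla u_k\|)\dd\lambda\le\zeta,\qquad
\nu\{u_k=1\}\ge\kappa_k\quad\text{for all }\nu\in\F(K_k).
\end{equation}
With $b$ as in \eqref{eq:doubling}, define
\[
v_k=1-(1-e^{-K_k/\kappa_k})u_k,\qquad
h_0(x)=\prod_{z\in\mathbb Z^p,\ z_1\ge1}v_{z_1}(x-z)^b .
\]
At most $3^p$ factors differ from one on any lattice cube $z+Q$. Hence $h_0$ is smooth with values in $(0,1]$. It equals one on $\{x_1\le0\}$, and on at least half the volume of every lattice cube.

The exponent $b$ makes the score moment insensitive to the depth $K_k/\kappa_k$. Indeed, \eqref{eq:doubling} gives
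\[
v_k^b\,\Phi(\|\nabla\log v_k^b\|)\le v_k^b\,D(b/v_k)^b\,\Phi(\|\nabla v_k\|)\le Db^b\,\Phi(\|\nabla u_k\|).
\]
Since $h_0$ is at most each of its factors, \eqref{eq:doubling} and the bounded overlap yield
\[
h_0(x)\Phi(\|\nabla\log h_0(x)\|)\le C\sum_z\Phi(\|\nabla u_{z_1}(x-z)\|).
\]
The suprema of $\phi$ over the cubes $z+(-1,2)^p$ are summable. By \eqref{eq:uk}, with $C$ independent of $\zeta$,
\begin{equation}\label{eq:h0}
\int\phi(1-h_0)\dd\lambda+\int\phi h_0\Phi(\|\nabla\log h_0\|)\dd\lambda\le C\zeta .
\end{equation}

A smooth function on $\R^p$ can be approximated uniformly, together with its gradient, by a real-analytic one \citep[Lemma~6]{Whi}. Applying this to $\log h_0-\zeta/2$ gives a positive real-analytic $h$ with
\[
e^{-\zeta}h_0\le h\le h_0,\qquad\|\nabla\log h-\nabla\log h_0\|\le\zeta .
\]
Set $f=\phi h/\int\phi h\dd\lambda$. By \eqref{eq:h0} and \eqref{eq:doubling}, $f$ satisfies \eqref{eq:close} once $\zeta$ is small enough.

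\emph{Step 2: regularity.} Under $P_\theta$ the score has the law of $\xi-\nabla\log h(\xi)$, where $\xi$ has density $f$. This law does not depend on $\theta$. Its $\Phi$-moment is finite by \eqref{eq:close} and the polynomial growth of $\Phi$, which gives (R4). In particular, the information is finite and constant. It is nonsingular because a probability density cannot be constant along every line in a given direction. Thus (R1) holds. Tests based on the sample mean minus $\E\xi$ give (R2) by Chebyshev's inequality, and (R3) is immediate.

\emph{Step 3: extreme observations.} Fix $\theta_0$. We claim that almost surely, for all large $n$,
\begin{equation}\label{eq:extreme}
\max_{i\le n}\|X_i\|\le\log n,\qquad\max_{i\le n}X_{i1}\ge\sqrt{\log n}.
\end{equation}
Since $f\le(1+\epsilon)\phi$, the first bound fails with probability at most $Cn\exp(-c\log^2n)$. Since $f\ge e^{-\zeta}\phi$ on at least half of each lattice cube, $\operatorname{pr}(\xi_1\ge t)\ge c\exp\{-(t+2)^2/2\}$ for $t\ge0$. At $t=\sqrt{\log n}+\|\theta_0\|$ this exceeds $n^{-2/3}$ for large $n$, so the second bound fails with probability at most $\exp(-n^{1/3})$. The Borel--Cantelli lemma proves the claim.

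From now on, assume \eqref{eq:extreme} and let $\eta\in[1/n,n]$. All further requirements that $n$ be large are independent of $\eta$ and $\nu$.

\emph{Step 4: proof of (a).} Define
\begin{equation}\label{eq:J}
\mathcal J(\nu)=\KL(\nu\Vert\Pi)+\eta\sum_{i=1}^n\int\Bigl\{\tfrac12\|X_i-\theta\|^2-\log h(X_i-\theta)\Bigr\}\nu(\mathrm d\theta).
\end{equation}
Every term is nonnegative. Hence $\KL(\nu\Vert\mu_{n,\eta})=\mathcal J(\nu)+\log\mathcal Z$, where the normalising constant $\mathcal Z$ lies in $(0,1]$.

Fix a member of $\F$ with bounded density and compact support. Translate it to a measure $\nu^\circ\in\F$ supported in $\{\theta_1\ge\log n,\ \|\theta\|\le\log n+C\}$. On this support, every $X_i-\theta$ has nonpositive first coordinate, so $-\log h(X_i-\theta)\le\zeta$. Therefore
\[
\mathcal J(\nu^\circ)\le C(1+\eta n)\log^2n\le n^3 .
\]
This proves (a). As $\KL(\nu^\circ\Vert\mu_{n,\eta})\ge0$, it also shows that $-\log\mathcal Z\le n^3$.

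\emph{Step 5: proof of (b).} Let $\nu\in\F$ satisfy $\KL(\nu\Vert\mu_{n,\eta})\le e^n$, so that $\mathcal J(\nu)\le2e^n$. Suppose that $\nu\{\theta_1\le\frac12\sqrt{\log n}\}>1/n$. Let $X_*$ be an observation with largest first coordinate. From \eqref{eq:J},
\begin{equation}\label{eq:second}
\int\|X_*-\theta\|^2\,\nu(\mathrm d\theta)\le4ne^n,
\end{equation}
and so $\nu\{\|X_*-\theta\|>e^n\}\le1/(2n)$. With $\nu$-probability at least $1/(2n)$, the point $X_*-\theta$ therefore lies in $\{x:x_1\ge\frac12\sqrt{\log n},\ \|x\|\le e^n\}$. Covering this set by lattice cubes, we find $z\in\mathbb Z^p$ with
\[
k:=z_1\ge\tfrac12\sqrt{\log n}-1,\qquad\|z\|\le e^n+\sqrt p,\qquad
\nu\{X_*-\theta\in z+Q\}\ge\frac1{2n(2e^n+2)^p}.
\]

Put $a=X_*-z$, and let $\nu'\in\F$ be the law of $a-\theta$ under $\nu$. By \eqref{eq:extreme} and \eqref{eq:second},
\[
\KL(\nu'\Vert\Pi)=\KL(\nu\Vert\Pi)+\tfrac12\|a\|^2-a^\top\!\int\theta\,\nu(\mathrm d\theta)\le e^{3n}.
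\]
For large $n$ we have $k^3\ge2\log n$, and hence $K_k\ge\exp(n^2)$. The last two displays then show that $\nu'\in\F(K_k)$, so $\nu'\{u_k=1\}\ge\kappa_k$ by \eqref{eq:uk}. Whenever $u_k(a-\theta)=1$,
\[
-\log h(X_*-\theta)\ge-b\log v_k(a-\theta)\ge K_k/\kappa_k .
\]
Consequently $\mathcal J(\nu)\ge\eta K_k\ge\exp(n^2)/n$. This contradicts $\mathcal J(\nu)\le2e^n$ and proves (b).
\end{proof}

\end{document}
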